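\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Rp}{\mathcal{R}_{\mathrm{poly}}}
\newcommand{\Renv}{\mathcal{R}_{\mathrm{env}}}
\begin{document}

\title{Achievable rate region based on algebraic-geometry codes for multiple
access channel with states:\\ an unbounded gain over coset codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive a single-letter achievable rate region for the general two-user discrete
memoryless multiple access channel with possibly correlated states, each known
non-causally to one transmitter. The transmitters quantize their states with
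algebraic-geometry codes over a field of square order, so that the receiver can
interpolate a polynomial function of the two codewords. The region contains the nested
coset and $\Z_{p^r}$ group code regions of Padakandla and Pradhan, and the quasi-group
code region of Heidari, Shirani and Pradhan. For every $\delta>0$ and every $L$, there
is a binary-output channel on which the new sum rate is at least $1-\delta$ bits, while
those regions, even applied to blocks of up to $L$ channel uses, give at most $\delta$
bits. There are also channels of arbitrarily large capacity on which those regions give
at most $\delta$ bits and, by a converse that we prove, the new region is within
$\delta$ bits of the capacity region. These channels depend on $\delta$ and $L$, have
large input and state alphabets, and are obtained by a probabilistic argument.
\end{abstract}

\section{Introduction}
A transmitter that knows the channel state in advance communicates by binning. The
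message selects a bin, and the state selects a codeword in that bin. For one transmitter
this is optimal \cite{GP}. The same idea applies to the multiple access channel with
state information distributed at the transmitters (MAC-DSTx) \cite{Jafar,PZE}. The
receiver then decodes two codewords $A_1,A_2$, and the sum rate is charged both binning
rates, $I(A_1;S_1)$ and $I(A_2;S_2)$.

Building on the idea of K\"orner and Marton \cite{KM}, Philosof and Zamir \cite{PZ}
showed that a binary additive MAC-DSTx need be charged only once. Their bins are cosets
of one linear code, and their receiver decodes the sum of the codewords. Padakandla and
Pradhan \cite{PP} extended this to every discrete MAC-DSTx, using codes over finite
fields and Abelian groups, and combined it with unstructured binning in the manner of
Ahlswede and Han \cite{AH}. Heidari, Shirani and Pradhan \cite{HSP} obtained a further
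region from quasi-group codes, and Padakandla \cite{CQ} treated classical-quantum
channels. To our knowledge, \cite{PP} and \cite{HSP} give the largest published
single-letter regions for the general classical problem.

All of these schemes decode a sum, and when the states are independent they are all still
charged the larger of the two binning rates (lemma \ref{lem:env}). Padakandla and
Pradhan suggested that other bivariate functions and other algebraic structures should
have a role. Can such structures avoid the remaining charge? And how far from capacity
can the known regions be?

We show that the charge can be avoided, and that the known regions can fall short of
capacity by an arbitrarily large factor. The coding scheme has two stages. In the first
(section \ref{sec:stage1}), each transmitter quantizes its state with an
algebraic-geometry code. A low-degree polynomial, applied symbol by symbol to the two
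codewords, produces a codeword $Z^n$ of another such code. A fraction $\lambda$ of its
symbols therefore determines the rest, and the receiver obtains $Z^n$ for $\lambda$ times
its conditional entropy. The fraction depends only on the degree, the field size and two
contraction coefficients. It can be small even when the codewords carry a great deal of
information about the states.

In the second stage (section \ref{sec:stage2}) we place unstructured codes and group
codes on top of this layer. The result, theorem \ref{thm:main}, is a single-letter region
for every two-user discrete MAC-DSTx, with correlated states and cost constraints
allowed. It contains the regions of \cite{PP} and \cite{HSP}. For groups other than
$\Z_{p^r}$, this refers to the region of \cite{PP} with one weight vector for both users,
as specified in section \ref{sec:known}.

Section \ref{sec:examples} measures the gain on channels with independent states, in
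which the interference is a trilinear form in the contents of two memories with stuck
cells. Given $\gamma\in(0,1)$, $\delta>0$, $L$ and a sufficiently large square prime
power $q$, we obtain a channel with $q$ outputs whose sum capacity and new sum rate both
lie within $\delta$ of $\gamma\log q$. The earlier regions, over all auxiliary alphabets,
all Abelian groups and all blocks of at most $L$ channel uses, give at most $\delta$ bits.
A variant with binary output has new sum rate at least $1-\delta$, against at most
$\delta$ for the earlier regions.

Several of our tools come from elsewhere. Codes with many independent coordinates and
low-dimensional products are the basis of secure computation \cite{BGW}, and their
algebraic-geometry version is due to Chen and Cramer \cite{CC}; see also \cite{CCX}. Our
covering lemma adapts Samorodnitsky's comparison with an erasure channel \cite{Sam},
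\cite[Theorem 20]{PW}, which Pathegama and Barg \cite{PB} applied to the smoothing of
codes. The quantizer is the likelihood encoder \cite{SCP}. The group layer uses the
collision argument of the leftover hash lemma \cite{ILL} with random homomorphisms, as in
the group code ensembles of \cite{SP}. Memories with stuck cells go back to \cite{KT}.
The trilinear form acts as a two-source extractor \cite{CG}; low-degree two-source
extractors were obtained in \cite{AGMR}, and we prove directly the variant that we need.
For broadcast channels, a strict gain of two letters over one was recently found in
\cite{HLL}, and \cite{SS} rewrites the multi-letter capacity formula with auxiliaries that
store an entire block code.

Our contribution is a coding theorem that exploits multiplication of codewords over a
general MAC-DSTx, together with a proof that this can recover almost all of a capacity of
which sum decoding recovers almost none. We do not determine the capacity region in
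general and, as in \cite{PP}, we give no cardinality bounds for the auxiliary variables
of the region.

\section{Preliminaries: Notation, contraction and function fields}
\subsection{Notation}
Logarithms are to base $2$, alphabets are finite, and $j\in\{1,2\}$ indexes the users. We
write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $x_I$ for the restriction of a sequence
to the positions in $I$. The total variation distance is
$\|P-P'\|=\max_{\mathcal E}|P(\mathcal E)-P'(\mathcal E)|$. If $K$ is a subgroup of an
Abelian group $G$ we write $K\preceq G$, and $V+K$ denotes the coset containing $V$.

\subsection{Contraction coefficient}
For a pair $(T,S)$, let $\eta(T;S)$ be the least $\eta\in[0,1]$ such that
\begin{equation}\label{eq:eta}
D(\nu p_{S|T}\,\|\,p_S)\le \eta\, D(\nu\,\|\,p_T)
\end{equation}
for every pmf $\nu$ on the alphabet of $T$. Here $\nu p_{S|T}$ is the output pmf of the
channel $p_{S|T}$ under input $\nu$. This is the strong data processing constant of
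Ahlswede and G\'acs \cite{AG}.

\subsection{Function fields}\label{sec:ff}
Throughout, $q$ is the square of a prime power. We use two standard facts.
\begin{itemize}
\item There is a sequence of function fields with full constant field $\F_q$, genus
$g\to\infty$ and $N$ rational places, such that $N/g\to\sqrt q-1$ \cite{GS}.
\item The Riemann--Roch space $\mathcal L(\mathsf D)$ of a divisor $\mathsf D$ has
dimension $\deg\mathsf D+1-g$ if $\deg\mathsf D\ge 2g-1$, and is zero if
$\deg\mathsf D<0$ \cite[Chapter 1]{Sti}.
\end{itemize}

\section{MAC-DSTx: Definitions and earlier rate regions}
\subsection{Definitions: channel, code and achievability}
A MAC-DSTx has i.i.d.\ states $(S_1,S_2)\sim W_S$, a memoryless transition law
$W(y|x_1,x_2,s_1,s_2)$ and cost functions $\kappa_j(x_j,s_j)\in[0,\infty)$. The messages
$M_1,M_2$ are uniform and independent of each other and of the states. Encoder $j$ maps
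$(M_j,S_j^n)$ to $X_j^n$, and the decoder estimates both messages from $Y^n$.

A pair $(R_1,R_2)\in[0,\infty)^2$ is achievable at cost $\tau=(\tau_1,\tau_2)$ if, for
every $\zeta>0$ and all large $n$, some code has rates at least $R_j-\zeta$, average error
probability at most $\zeta$, and expected costs per symbol at most $\tau_j+\zeta$. The
achievable pairs form the capacity region $\CC(\tau)$, which is closed and convex. We omit
$\tau$ when there is no cost constraint.

\subsection{Rate region achievable using unstructured codes}
\begin{definition}
An \emph{$n$-letter test channel} is a pair of conditional pmfs $p(a_j,x_j^n|s_j^n)$,
applied independently by the two users. Its cost is its pair of expected costs per
symbol. Its parameters are
\begin{align*}
\alpha_1&=\tfrac1n\big[H(A_1|S_1^n)-H(A_1|A_2Y^n)\big],\qquad
\alpha_2=\tfrac1n\big[H(A_2|S_2^n)-H(A_2|A_1Y^n)\big],\\
\alpha_{12}&=\tfrac1n\big[H(A_1|S_1^n)+H(A_2|S_2^n)-H(A_1A_2|Y^n)\big].
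\end{align*}
A real triple $(r_1,r_2,r_{12})$ is \emph{attainable at cost $\tau$} if, for every
$\zeta>0$, some test channel of some length has cost at most
$(\tau_1+\zeta,\tau_2+\zeta)$ and parameters at least $r_1-\zeta$, $r_2-\zeta$,
$r_{12}-\zeta$.
\end{definition}

\begin{thm}[{\cite{PZE}, \cite[Theorem 3]{PP}}]\label{thm:gp}
If a test channel has cost at most $\tau$, then $\CC(\tau)$ contains every nonnegative
pair with $R_1\le\alpha_1$, $R_2\le\alpha_2$ and $R_1+R_2\le\alpha_{12}$.
\end{thm}

The cited result is for $n=1$, and we apply it to blocks of $n$ uses. In \cite{PP} the
input is a function of $(A_j,S_j)$. This is no restriction, because including a user's
private randomness in $A_j$ does not decrease any parameter.

\begin{lemma}\label{lem:attain}
Let $(r_1,r_2,r_{12})$ be attainable at cost $\tau$, and let $\rho\ge0$. If
$R_1,R_2\ge0$, $R_j\le r_j+\rho$ and $R_1+R_2\le r_{12}+\rho$, then
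$((R_1-\rho)^+,(R_2-\rho)^+)\in\CC(\tau)$.
\end{lemma}
\begin{IEEEproof}
Fix $\zeta>0$ and a corresponding test channel, and put $R_j'=(R_j-\rho-\zeta)^+$. It
suffices to achieve $(R_1',R_2')$ at the cost of this test channel and let $\zeta\to0$.
If both $R_j'$ are positive, theorem \ref{thm:gp} applies. If both vanish, it applies
with $A_1,A_2$ replaced by constants.

Suppose that $R_1'>0=R_2'$, the other case being symmetric. Then
$R_1'\le\min\{\alpha_1,\alpha_{12}\}$, which suffices if $\alpha_2\ge0$. If $\alpha_2<0$,
then $R_1'\le\alpha_{12}-\alpha_2=\frac1n[H(A_1|S_1^n)-H(A_1|Y^n)]$, and theorem
\ref{thm:gp} applies with $A_2$ replaced by a constant.
\end{IEEEproof}

\subsection{Rate regions based on coset, group and quasi-group codes}\label{sec:known}
These regions have a common form. Consider a pmf
$p_QW_S\,p_{U_1V_1X_1|S_1Q}\,p_{U_2V_2X_2|S_2Q}W$ that meets the cost constraints, with
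$V_1,V_2$ in a finite Abelian group $G$. Put $V=V_1+V_2$ and $E_j=(U_j,S_j,Q)$. The rate
constraints are
\begin{equation}\label{eq:old}
\begin{aligned}
R_1&\le H(U_1|S_1Q)+\Gamma-H(U_1V|U_2YQ),\\
R_2&\le H(U_2|S_2Q)+\Gamma-H(U_2V|U_1YQ),\\
R_1+R_2&\le H(U_1|S_1Q)+H(U_2|S_2Q)+\Gamma-H(U_1U_2V|YQ),
\end{aligned}
\end{equation}
and one takes the closed convex hull of the union over pmfs. The regions differ in
$\Gamma$. In \cite{PP}, $Q$ is constant.
\begin{enumerate}
\item[(a)] \emph{Nested coset codes} \cite[Theorems 4, 5]{PP}. Here $G$ is a finite field
and $\Gamma=\min_jH(V_j|E_j)$.
\item[(b)] \emph{Group codes} \cite[Theorems 6, 7]{PP}. Let $G=\bigoplus_i\Z_{p_i^{r_i}}$
and $G_\theta=\bigoplus_ip_i^{\theta_i}\Z_{p_i^{r_i}}$ for $0\le\theta_i\le r_i$. Then
$\Gamma=\log|G|-\varrho$, where the bin rate $\varrho$ and a probability vector $w$
satisfy\footnote{For general $G$, \cite{PP} writes the right side as a mutual information,
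which it equals for uniform $V_j$, and optimizes $w$ separately for each user. Since the
users share one group code, we take one $w$ for both. For $G=\Z_{p^r}$ there is no
difference. The version with separate weights also lies in the region $\Renv$ below.}
\[
\varrho\sum_iw_i\theta_i/r_i\ \ge\ \log|G/G_\theta|-H(V_j+G_\theta|E_j)
\quad\text{for all }\theta,j.
\]
\item[(c)] \emph{Quasi-group codes} \cite[Theorem 2]{HSP}, for independent states. Here
$G=\Z_{p^r}$. Two further variables $\Omega_1,\Omega_2\in G$ are, given $Q$, independent
of each other and of the rest. Then $\Gamma=r\log p-\sigma H(\Omega_1+\Omega_2|Q)$, where
$\sigma\ge0$ satisfies
\[
\sigma H(\Omega_j+p^\theta G|Q)\ \ge\ \theta\log p-H(V_j+p^\theta G|E_j)
\quad\text{for all }\theta\in[r]\text{ and all }j.
\]
\end{enumerate}
In each case $\Gamma\le\min_jH(V_j|E_j)$. For (b) take $\theta_i=r_i$. For (c) take
$\theta=r$ and use $H(\Omega_1+\Omega_2|Q)\ge H(\Omega_j|Q)$.

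Let $\Renv(\tau)$ be the region obtained from (\ref{eq:old}) with
$\Gamma=\min_jH(V_j|E_j)$ and with $G$ ranging over all finite Abelian groups. It contains
(a)--(c). We use it only as an upper bound on them, and do not claim that it is
achievable.

\begin{lemma}\label{lem:env}
If $S_1$ and $S_2$ are independent, every pair in $\Renv(\tau)$ satisfies
\[
R_1+R_2\le\sup\big\{I(A_1A_2;Y)-\tfrac12I(A_1;S_1)-\tfrac12I(A_2;S_2)\big\},
\]
where the supremum is over one-letter test channels.
\end{lemma}
\begin{IEEEproof}
Put $A_j=(U_j,V_j)$. Given $Q$, the variables $A_1,A_2$ are independent, so for either $j$
\[
H(U_1U_2V|Q)\ge H(U_1|Q)+H(U_2|Q)+H(V_j|U_jQ).
\]
Also $I(U_1U_2V;Y|Q)\le I(A_1A_2;Y|Q)$ and $\Gamma\le H(V_j|U_jS_jQ)$. The sum bound in
(\ref{eq:old}) is therefore at most $I(A_1A_2;Y|Q)-I(A_j;S_j|Q)$. Average over $j$ and
select the best value of $Q$.
\end{IEEEproof}

\section{Algebraic-geometry codes as quantizers of the state}
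\subsection{Codes adapted to a polynomial}
Let $f:\F_q^{d_1}\times\F_q^{d_2}\to\F_q^m$ be given by $m$ polynomials. A monomial has
bidegree $(a_1,a_2)$ if its total degree in the $j$th group of variables is $a_j$. Define
\begin{equation}\label{eq:lambda}
\lambda_f(\rho_1,\rho_2)=\min\Big\{1,\ \max_{(a_1,a_2)}\ \sum_{j=1}^2
a_j\Big(\rho_j+\frac{2}{\sqrt q-1}\Big)\Big\},
\end{equation}
where the maximum is over $(0,0)$ and the bidegrees occurring in $f$. The following lemma
restates the construction of \cite{CC}.

\begin{lemma}\label{lem:ag}
Fix $f$, $\rho_1,\rho_2>0$ and $\ell\ge1$. For an unbounded sequence of multiples $n$ of
$\ell$, there are codes $\mathcal C_j\subseteq(\F_q^{d_j})^n$ and integers $n_0\le n$
with $n_0/n\to\lambda_f(\rho_1,\rho_2)$ such that:
\begin{enumerate}
\item[(i)] a uniformly chosen codeword of $\mathcal C_j$ is uniformly distributed on
every set of at most $\rho_jn$ positions;
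\item[(ii)] among the sequences $(f(t_{1i},t_{2i}))_{i\in[n]}$ with
$t_j^n\in\mathcal C_j$, each is determined by its first $n_0$ entries.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take the function fields of section \ref{sec:ff}. Let $n$ be the largest multiple of
$\ell$ smaller than $N$, and choose distinct rational places $P_\infty,P_1,\dots,P_n$. Put
$m_j=\lceil\rho_jn\rceil+2g-1$ and
\[
\mathcal C_j=\big\{(\varphi(P_1),\dots,\varphi(P_n)):
\varphi\in\mathcal L(m_jP_\infty)^{d_j}\big\}.
\]
If $|I|\le\rho_jn$, the evaluation map $\mathcal L(m_jP_\infty)\to\F_q^I$ has kernel
$\mathcal L(m_jP_\infty-\sum_{i\in I}P_i)$. This has codimension $|I|$ by Riemann--Roch.
The map is thus linear and onto, which gives (i).

Let $m_0=\max(a_1m_1+a_2m_2)$, over the same bidegrees as in (\ref{eq:lambda}). Every
component of $f(\varphi_1,\varphi_2)$ lies in $\mathcal L(m_0P_\infty)$. An element of
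this space that vanishes at $m_0+1$ of the $P_i$ is zero. So (ii) holds with
$n_0=\min\{n,m_0+1\}$, and the limit follows from $g/n\to1/(\sqrt q-1)$.
\end{IEEEproof}

\subsection{Covering}
Property (i) alone makes a code a good quantizer, provided $\rho_j$ exceeds the
contraction coefficient. The next lemma conditions on the entire state sequence, which
will allow us to handle correlated states.

\begin{lemma}\label{lem:cover}
Let $(T,S)$ be a pair with $T$ uniform on $\mathcal T$. Fix $\rho>\eta(T;S)$ and
$\ell\ge1$. There is a sequence $\delta_n\to0$ with the following property. Suppose that a
uniformly chosen codeword of $\mathcal C\subseteq\mathcal T^n$ is uniform on every set of
at most $\rho n$ positions. Then there is a randomized map from $S^n\sim p_S^n$ to a
codeword $T^n\in\mathcal C$ such that, for every $I\subseteq[n]$ of size $\ell$,
\[
\E\,\Big\|P_{T_I|S^n}(\cdot|S^n)-\prod_{i\in I}p_{T|S}(\cdot|S_i)\Big\|\le\delta_n .
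\]
\end{lemma}
The proof is in appendix \ref{app:cover}.

\section{Stage I: Decoding a polynomial function of the codewords}\label{sec:stage1}
\begin{definition}
A \emph{polynomial layer} consists of a square prime power $q$, conditional pmfs
$p_{T_j|S_j}$ under which $T_j$ is uniform on $\F_q^{d_j}$ for some $d_j\ge0$, and a
polynomial map $f$. We put
\[
Z=f(T_1,T_2),\qquad \lambda=\lambda_f\big(\eta(T_1;S_1),\eta(T_2;S_2)\big).
\]
The \emph{enhanced channel} is the MAC-DSTx with state pmf $W_S\,p_{T_1|S_1}p_{T_2|S_2}$
in which encoder $j$ knows $(S_j,T_j)$ and the receiver observes $(Y,Z)$. Its inputs and
costs are unchanged. The layer is \emph{trivial} if $T_1,T_2,Z$ are constant.
\end{definition}

\begin{thm}\label{thm:lift}
Fix a polynomial layer. Suppose that an $\ell$-letter test channel for the enhanced
channel has cost at most $\tau$ and parameters
$\tilde\alpha_1,\tilde\alpha_2,\tilde\alpha_{12}$. Then the triple
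\[
\Big(\tilde\alpha_1-\tfrac\lambda\ell H(Z^\ell|A_2Y^\ell),\quad
\tilde\alpha_2-\tfrac\lambda\ell H(Z^\ell|A_1Y^\ell),\quad
\tilde\alpha_{12}-\tfrac\lambda\ell H(Z^\ell|Y^\ell)\Big)
\]
is attainable at cost $\tau$ for the original channel.
\end{thm}

In the enhanced channel the receiver is handed $Z$. In the original channel, the encoders
draw $T_1^n,T_2^n$ from the codes of lemma \ref{lem:ag}. Each short segment then looks
like the enhanced channel, but only the first $\lambda n$ symbols of $Z^n$ are new to the
receiver.

\begin{IEEEproof}
Fix $\rho_j>\eta(T_j;S_j)$ and take the codes of lemma \ref{lem:ag}. Encoder $j$ maps
$S_j^n$ to $T_j^n\in\mathcal C_j$ as in lemma \ref{lem:cover}, using private randomness.
Cut $[n]$ into consecutive segments of length $\ell$, and let the subscript $(k)$ denote
the $k$th segment. Independently on each segment, encoder $j$ applies the given test
channel to $(S_{j(k)},T_{j(k)})$ and obtains $(A_{j(k)},X_{j(k)})$. With
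$\mathbf A_j=(A_{j(k)})_k$, this is an $n$-letter test channel for the original channel.

Given $(S_1^n,S_2^n)$, the sequences $T_1^n,T_2^n$ are independent, and the law of $T_j^n$
depends only on $S_j^n$. The distance between two product pmfs is at most the sum of the
distances between their factors. By lemma \ref{lem:cover}, the law of
$(S_{1(k)},T_{1(k)},S_{2(k)},T_{2(k)})$ therefore converges, uniformly in $k$, to the law
of $\ell$ enhanced states. The other variables of the segment are produced from these by
fixed conditional pmfs on fixed finite alphabets. Hence the costs and all entropies within
a segment converge, uniformly in $k$, to those of the given test channel.

By construction,
\[
H(\mathbf A_j|S_j^n)\ge H(\mathbf A_j|S_j^nT_j^n)=\sum_kH(A_{j(k)}|S_{j(k)}T_{j(k)}).
\]
The sequence $Z^n=(f(T_{1i},T_{2i}))_i$ is a function of its first
$k_0=\lceil n_0/\ell\rceil$ segments. Thus
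\begin{align*}
H(\mathbf A_1|\mathbf A_2Y^n)&\le H(Z^n|\mathbf A_2Y^n)+H(\mathbf A_1|\mathbf A_2Y^nZ^n)\\
&\le\sum_{k\le k_0}H(Z_{(k)}|A_{2(k)}Y_{(k)})+\sum_kH(A_{1(k)}|A_{2(k)}Y_{(k)}Z_{(k)}).
\end{align*}
The same holds with the users exchanged, and likewise
\[
H(\mathbf A_1\mathbf A_2|Y^n)\le\sum_{k\le k_0}H(Z_{(k)}|Y_{(k)})
+\sum_kH(A_{1(k)}A_{2(k)}|Y_{(k)}Z_{(k)}).
\]
Divide by $n$ and let $n\to\infty$. This attains the stated triple with
$\lambda_f(\rho_1,\rho_2)$ in place of $\lambda$. Finally let
$\rho_j\downarrow\eta(T_j;S_j)$.
\end{IEEEproof}

Theorem \ref{thm:lift} can be combined with any inner bound whatever.

\begin{cor}\label{cor:black}
If $(R_1,R_2)$ is achievable at cost $\tau$ for the enhanced channel, then
\[
\big((R_1-\lambda H(Z))^+,\,(R_2-\lambda H(Z))^+\big)\in\CC(\tau).
\]
\end{cor}
\begin{IEEEproof}
A code of length $\ell$ is a test channel with $A_j=M_j$. By Fano's inequality, a sequence
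of codes achieving $(R_1,R_2)$ has parameters at least $R_1,R_2,R_1+R_2$, up to $o(1)$.
Apply theorem \ref{thm:lift}, and then lemma \ref{lem:attain} with $\rho=\lambda H(Z)$.
\end{IEEEproof}

\section{Stage II: Combining polynomial, group and unstructured codes}\label{sec:stage2}
\subsection{The new achievable rate region}
Let $G$ be a finite Abelian group. For $K\preceq G$ and an integer $c\ge2$, let $K^{(c)}$
be the subgroup of $\Z_c$ generated by the images of $K$ under all homomorphisms
$G\to\Z_c$. Given weights $b_c\ge0$, finitely many of them nonzero, put
\[
\Lambda(K)=\sum_cb_c\log|K^{(c)}|.
\]
The weight $b_c$ will be the number of parity checks modulo $c$ per channel use.

\begin{definition}\label{def:new}
Choose a polynomial layer, a group $G$, weights $(b_c)$ and a pmf
\[
p_Q\,W_S\,\Big(\prod_{j=1}^2p_{T_j|S_j}\,p_{U_jV_jX_j|S_jT_jQ}\Big)W
\]
with $V_j\in G$ and $\E\kappa_j(X_j,S_j)\le\tau_j$. Put $V=V_1+V_2$ and
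\[
\Gamma_j=\min_{K\preceq G}\big\{H(V_j+K|U_jS_jT_jQ)+\Lambda(K)\big\},\qquad
h_j=H(U_j|S_jT_jQ)+\Gamma_j .
\]
Consider the nonnegative pairs that satisfy
\begin{equation}\label{eq:new}
\begin{aligned}
R_1&\le h_1-H(U_1V|U_2YZQ)-\lambda H(Z|U_2YQ),\\
R_2&\le h_2-H(U_2V|U_1YZQ)-\lambda H(Z|U_1YQ),\\
R_1+R_2&\le h_1+h_2-\Lambda(G)-H(U_1U_2V|YZQ)-\lambda H(Z|YQ).
\end{aligned}
\end{equation}
Let $\Rp(\tau)$ be the closed convex hull of the union of these sets over all choices.
\end{definition}

\begin{thm}\label{thm:main}
For every two-user discrete MAC-DSTx, $\Rp(\tau)\subseteq\CC(\tau)$.
\end{thm}

We shall apply theorem \ref{thm:lift} to a test channel in which $A_j$ consists of
$U_j^\ell$ and a syndrome of $V_j^\ell$. Fix a choice in definition \ref{def:new}. For
each $\ell$, fix values $\omega_1,\dots,\omega_\ell$ in the support of $Q$ whose empirical
pmf tends to $p_Q$. In the enhanced channel, let user $j$ draw $(U_{ji},V_{ji},X_{ji})$
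from $p_{U_jV_jX_j|S_jT_jQ}(\cdot|S_{ji},T_{ji},\omega_i)$, independently for
$i\in[\ell]$.

\begin{lemma}\label{lem:hash}
There are homomorphisms $\phi=\phi_\ell$ from $G^\ell$ to finite Abelian groups such that
$\log|\phi(G^\ell)|\le\ell\Lambda(G)$ and, for both $j$,
\[
H\big(\phi(V_j^\ell)\,\big|\,U_j^\ell S_j^\ell T_j^\ell\big)=\ell\Gamma_j+o(\ell).
\]
\end{lemma}
The proof is in appendix \ref{app:hash}.

\begin{IEEEproof}[Proof of theorem \ref{thm:main}]
Put $A_j=(U_j^\ell,\phi(V_j^\ell))$. Lemma \ref{lem:hash} gives
$H(A_j|S_j^\ell T_j^\ell)=\ell h_j+o(\ell)$. Since
$\phi(V_1^\ell)+\phi(V_2^\ell)=\phi(V^\ell)$, either syndrome is determined by the other
together with $V^\ell$. Hence
\begin{align*}
H(A_1|A_2Y^\ell Z^\ell)&\le H(U_1^\ell V^\ell|U_2^\ell Y^\ell Z^\ell)
=\ell H(U_1V|U_2YZQ)+o(\ell),\\
H(A_1A_2|Y^\ell Z^\ell)&\le\ell\Lambda(G)+\ell H(U_1U_2V|YZQ)+o(\ell),\\
H(Z^\ell|A_2Y^\ell)&\le\ell H(Z|U_2YQ)+o(\ell),\\
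H(Z^\ell|Y^\ell)&=\ell H(Z|YQ)+o(\ell),
\end{align*}
and the same bounds hold with the users exchanged. The cost is at most $\tau+o(1)$. Apply
theorem \ref{thm:lift} and let $\ell\to\infty$. The three right sides of (\ref{eq:new})
then form a triple that is attainable at cost $\tau$. Lemma \ref{lem:attain} with
$\rho=0$ completes the proof.
\end{IEEEproof}

\subsection{Containment of the earlier regions}
\begin{thm}\label{thm:contain}
$\Rp(\tau)$ contains the regions (a), (b) and (c) as stated in section \ref{sec:known}.
\end{thm}
\begin{IEEEproof}
Use the trivial polynomial layer. If the weights satisfy
\begin{equation}\label{eq:feas}
\Lambda(G)-\Lambda(K)\le H(V_j+K|E_j)\quad\text{for all }K\preceq G\text{ and all }j,
\end{equation}
then $\Gamma_1=\Gamma_2=\Lambda(G)$, and (\ref{eq:new}) becomes (\ref{eq:old}) with
$\Gamma=\Lambda(G)$.

(a) Let $p$ be the characteristic, and let the only weight be $b_p=\Gamma/\log p$. Then
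$\Lambda(K)=\Gamma$ for every nonzero $K$, so (\ref{eq:feas}) holds.

(b) Put $\beta_i=1-\varrho w_i/(r_i\log p_i)$. Then $\Gamma=\sum_i\beta_ir_i\log p_i$,
and the constraints read
\[
\sum_i\beta_i\theta_i\log p_i\le H(V_j+G_\theta|E_j).
\]
They remain true with $\beta_i^+$ in place of $\beta_i$. To see this, reset $\theta_i$ to
$0$ wherever $\beta_i<0$, which only enlarges $G_\theta$. Let $b_c$ be the sum of
$\beta_i^+$ over the $i$ with $p_i^{r_i}=c$, so that $\Lambda(G)\ge\Gamma$. Given $K$,
define $\theta$ by $K^{(p_i^{r_i})}=p_i^{\theta_i}\Z_{p_i^{r_i}}$. The coordinate
projections show that $K\subseteq G_\theta$. Therefore
\[
\Lambda(G)-\Lambda(K)=\sum_i\beta_i^+\theta_i\log p_i
\le H(V_j+G_\theta|E_j)\le H(V_j+K|E_j).
\]

(c) Choose an integer $a>\sigma$. Take $a$ fresh independent copies of
$(Q,\Omega_1,\Omega_2)$, and an independent bit that equals $1$ with probability
$\sigma/a$. Let $Q'$ consist of $Q$, its $a$ copies and the bit. Let
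$V_j'\in G'=\Z_{p^r}^{1+a}$ be $V_j$ followed by the $a$ copies of $\Omega_j$ if the bit
is $1$, and by zeros otherwise. Let the only weight be $b_{p^r}=1$.

Given $K\preceq G'$, let $\theta\le r$ be largest with $K\subseteq p^\theta G'$. Then
$K^{(p^r)}=p^\theta\Z_{p^r}$, and
\[
H(V_j'+K|U_jS_jQ')\ge H(V_j+p^\theta G|E_j)+\sigma H(\Omega_j+p^\theta G|Q)
\ge\theta\log p=\Lambda(G')-\Lambda(K).
\]
So (\ref{eq:feas}) holds for the primed variables, with $\Lambda(G')=r\log p$. Passing to
the primed variables increases each subtracted entropy in (\ref{eq:old}) by exactly
$\sigma H(\Omega_1+\Omega_2|Q)$. This gives (c).
\end{IEEEproof}

\section{Examples: An unbounded gain and a nearly matching converse}\label{sec:examples}
\subsection{A trilinear channel with stuck cells}
\begin{example}\label{ex:tri}
Fix $q$, numbers $\epsilon_1,\epsilon_2\in(0,1)$ and an integer $d$. In each channel use,
user $j$ has a memory of $d_j$ cells over $\F_q$, where $d_1=d^6$ and $d_2=2d^4$.
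Independently of everything else, each cell is stuck with probability $\epsilon_j$, at a
uniformly distributed value. The state $S_j$ lists the stuck cells of user $j$ and their
values.

The input $X_j$ consists of a symbol $\xi_j\in\F_q$ and a word to be written in the
memory. The stored word $C_j\in\F_q^{d_j}$ equals the written word, except that stuck
cells keep their values. Split $C_2$ into halves $C_2',C_2''$ of length $d^4$. For a fixed
array $F$ over $\F_q$, the output is
\[
Y=\xi_1+\xi_2+f(C_1,C_2),\qquad
f(C_1,C_2)=\sum_{u,v,w}F_{uvw}\,C_{1}(u)\,C_{2}'(v)\,C_{2}''(w).
\]
There is no cost constraint.
\end{example}

\begin{thm}\label{thm:gap}
Fix a square prime power $q$, $\epsilon_1,\epsilon_2\in(0,1)$, an integer $L\ge1$ and
$\mu,\delta>0$. Choose $F$ uniformly at random. With probability tending to $1$ as
$d\to\infty$, the channel of example \ref{ex:tri} has the following properties.
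\begin{enumerate}
\item[(i)] $\Rp$ contains every nonnegative pair with
$R_1+R_2\le\big(1-\epsilon_1-2\epsilon_2-\frac6{\sqrt q-1}\big)\log q$.
\item[(ii)] Every pair in $\CC$ satisfies
$R_1+R_2\le\frac q{q-1}(1-\epsilon_1)\log q+\delta$.
\item[(iii)] For $\ell\le L$, every $\ell$-letter test channel satisfies
\[
I(A_1A_2;Y^\ell)-\mu\big[I(A_1;S_1^\ell)+I(A_2;S_2^\ell)\big]\le\delta .
\]
\end{enumerate}
\end{thm}

Part (iii) applies to any rate expression that is charged a fixed positive fraction $\mu$
of the binning rates. By lemma \ref{lem:env}, the regions (a)--(c) are covered by
$\mu=\frac12$.

\begin{cor}\label{cor:gap}
Fix $\delta>0$ and $L\ge1$. In each of the following cases there is a MAC-DSTx with
independent states and no cost constraint such that, for every $\ell\le L$, the region
$\Renv$ of its $\ell$-fold product has sum rate at most $\delta$.
\begin{enumerate}
\item[(i)] Given $\gamma\in(0,1)$ and any sufficiently large square prime power $q$, the
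channel has $q$ outputs and
\[
\{R_1+R_2\le\gamma\log q-\delta\}\subseteq\Rp\subseteq\CC\subseteq
\{R_1+R_2\le\gamma\log q+\delta\},
\]
where the sets consist of nonnegative pairs.
\item[(ii)] The channel has binary output, and $\Rp$ contains every nonnegative pair with
$R_1+R_2\le1-\delta$.
\end{enumerate}
\end{cor}

The reason for the gap is as follows. Over many channel uses, each cell of user $j$ is
stuck about a fraction $\epsilon_j$ of the time. The user can interpolate the stuck values
by a function with few poles, and the interference then becomes predictable. Over $L$
uses, in contrast, a constant fraction of the cells is stuck every time. These cells make
the interference almost uniform, unless the receiver learns far more about the states
than the output can carry.

\subsection{Achievability}
\begin{IEEEproof}[Proof of theorem \ref{thm:gap}(i)]
This part holds for every $F$ and $d$. Let $T_j$ be uniform among the words that agree
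with the stuck cells. Then $T_j$ is uniform on $\F_q^{d_j}$. The channel from $T_j$ to
$S_j$ reveals a random set $J$ of cells, which contains each cell independently with
probability $\epsilon_j$.

Let $T\sim\nu$ be any input to this channel. For each fixed $J$, the chain rule gives
$H(T_J)\ge\sum_{u\in J}H(T(u)|T(1),\dots,T(u-1))$. Hence
$\E_JH(T_J)\ge\epsilon_jH(T)$, and
\[
D(\nu p_{S_j|T_j}\|p_{S_j})=\E_J\big[|J|\log q-H(T_J)\big]\le\epsilon_jD(\nu\|p_{T_j}).
\]
So $\eta(T_j;S_j)\le\epsilon_j$. Every monomial of $f$ has bidegree $(1,2)$, and therefore
\begin{equation}\label{eq:lamex}
\lambda\le\epsilon_1+2\epsilon_2+\frac{6}{\sqrt q-1}.
\end{equation}
Let user $j$ write $T_j$, so that $C_j=T_j$. Let $U_j=\xi_j$ be uniform and independent
of $(S_j,T_j)$, and let $G$ and $Q$ be trivial. Then $Y=U_1+U_2+Z$ and $h_j=\log q$. Also
$H(U_1|U_2YZ)=H(U_2|U_1YZ)=0$ and $H(U_1U_2|YZ)=\log q$. Each right side of
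(\ref{eq:new}) is thus at least $(1-\lambda)\log q$.
\end{IEEEproof}

\subsection{An upper bound for the earlier coding techniques}
Put $\psi_1(c)=c$ and $\psi_2(c',c'')=c'\otimes c''$, so that
$f(c_1,c_2)=\langle F,\psi_1(c_1)\otimes\psi_2(c_2)\rangle$. Put $N_1=d^5$ and $N_2=d^7$.

An \emph{$\ell$-input} of user $j$ is a sequence $\Xi=(\xi_i,C_i)_{i\in[\ell]}$ of symbols
and stored words. It is \emph{dependent modulo} a subspace $\mathcal H$ if the images of
$\psi_j(C_1),\dots,\psi_j(C_\ell)$ in the quotient by $\mathcal H$ are linearly dependent.
For a random $\ell$-input, define
\[
\pi_j(\Xi)=\max_{\dim\mathcal H\le\ell N_j}P(\Xi\text{ is dependent modulo }\mathcal H).
\]
Let $\pi_j(\Xi|A)$ be the average over $a$ of this quantity for the conditional law given
$A=a$. The maximizing subspace may depend on $a$.

\begin{lemma}\label{lem:ext}
Fix $q$ and $L$. With probability tending to $1$ as $d\to\infty$, the array $F$ has the
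following property. For all $\ell\le L$ and all independent random $\ell$-inputs
$\Xi_1,\Xi_2$, the output satisfies
\[
\ell\log q-H(Y^\ell)\le\frac{q\,\ell\log q}{q-1}
\Big(d^{-1/4}+\pi_1(\Xi_1)+\pi_2(\Xi_2)\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:spread}
Fix $q,L,\epsilon_1,\epsilon_2$. There is $c_0>0$ such that the following holds for all
large $d$, all $\ell\le L$ and both $j$. Let $A$ and an $\ell$-input $\Xi_j$ be jointly
distributed with the i.i.d.\ states $S_j^\ell$ in any way such that the stored words agree
with the stuck cells. Then
\[
\pi_j(\Xi_j|A)\le\frac{I(A;S_j^\ell)+1}{c_0d^4}.
\]
\end{lemma}

These lemmas are proved in appendices \ref{app:ext} and \ref{app:spread}. From now on, $F$
has the property in lemma \ref{lem:ext}.

\begin{IEEEproof}[Proof of theorem \ref{thm:gap}(iii)]
If $I(A_j;S_j^\ell)>\mu^{-1}L\log q$ for some $j$, the expression in (iii) is negative.
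Otherwise lemma \ref{lem:spread} gives
$\pi_j(\Xi_j|A_j)\le(\mu^{-1}L\log q+1)/(c_0d^4)$ for both $j$. The states are
independent, so $(A_1,\Xi_1)$ and $(A_2,\Xi_2)$ are independent. Apply lemma
\ref{lem:ext} conditionally on $(A_1,A_2)$ to obtain
\[
I(A_1A_2;Y^\ell)\le\ell\log q-H(Y^\ell|A_1A_2)
\le\frac{qL\log q}{q-1}\Big(d^{-1/4}+\frac{2(\mu^{-1}L\log q+1)}{c_0d^4}\Big).
\]
The right side does not depend on the test channel and tends to $0$.
\end{IEEEproof}

\subsection{An upper bound on the capacity region}
\begin{IEEEproof}[Proof of theorem \ref{thm:gap}(ii)]
Consider any code of any length $n$. Let $M=(M_1,M_2)$, let $\Xi_{ji}$ be the $1$-input of
user $j$ at time $i$, and put $\Theta_i=(M,\Xi_1^{i-1},Y^{i-1})$.

Given $M$, the sequence $\Xi_j^n$ is a function of $S_j^n$. Given $(M,\Xi_1^{i-1})$, the
two state sequences are therefore still independent, and $Y^{i-1}$ is a function of
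$S_2^n$. Conditioning further on $Y^{i-1}$ preserves this independence and leaves the law
of $S_1^n$ unchanged. So lemma \ref{lem:ext} with $\ell=1$ applies conditionally on
$\Theta_i$, and
\begin{equation}\label{eq:conv}
I(M;Y^n)\le\sum_i\big[\log q-H(Y_i|\Theta_i)\big]
\le\frac{q\log q}{q-1}\sum_i\big(d^{-1/4}+\pi_{1i}+\pi_{2i}\big),
\end{equation}
where $\pi_{ji}=\pi_j(\Xi_{ji}|\Theta_i)$.

Consider user 1. Given the locations of the stuck cells, $\Xi_1^n$ determines their
values. Hence
\[
n\epsilon_1d_1\log q\le H(\Xi_1^n|M)=\sum_iH(\Xi_{1i}|M\,\Xi_1^{i-1})
=\sum_iH(\Xi_{1i}|\Theta_i).
\]
For $\ell=1$, dependence modulo $\mathcal H$ means that the stored word lies in
$\mathcal H$. For each value of $\Theta_i$, describe $\Xi_{1i}$ by its symbol, one bit
saying whether the word lies in the maximizing subspace, and then the word. This gives
\[
H(\Xi_{1i}|\Theta_i)\le\big(2+N_1+(1-\pi_{1i})d_1\big)\log q .
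\]
Consequently $\frac1n\sum_i\pi_{1i}\le1-\epsilon_1+(N_1+2)/d_1$.

Consider user 2. The variable $\Theta_i$ is a function of $(M,S_1^n,Y^n)$, and the
$S_{2i}$ are independent. Hence
\[
\sum_iI(\Theta_i;S_{2i})\le I(MS_1^nY^n;S_2^n)=I(Y^n;S_2^n|MS_1^n)\le n\log q .
\]
Lemma \ref{lem:spread} now gives $\frac1n\sum_i\pi_{2i}\le(\log q+1)/(c_0d^4)$.

Substituting in (\ref{eq:conv}),
\[
\tfrac1nI(M;Y^n)\le\tfrac q{q-1}(1-\epsilon_1)\log q+O(d^{-1/4}),
\]
with a constant that depends neither on $n$ nor on the code. Fano's inequality completes
the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of corollary \ref{cor:gap}]
For (i), apply theorem \ref{thm:gap} with $\epsilon_1=1-\gamma$, $\epsilon_2=1/\sqrt q$,
$\mu=\frac12$, and $\delta/2$ in place of $\delta$. The achievable sum rate is at least
$\gamma\log q-8\log q/(\sqrt q-1)$. The sum capacity is at most
$\gamma\log q+\log q/(q-1)+\delta/2$. For large $q$ these give the stated inclusions. The
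bound on $\Renv$ follows from theorem \ref{thm:gap}(iii) and lemma \ref{lem:env}, applied
to the $\ell$-fold product.

For (ii), take $q$ a large power of $4$ and $\epsilon_1=\epsilon_2=1/\sqrt q$. Let the
receiver observe only $Y'=\operatorname{Tr}(Y)\in\F_2$. Theorem \ref{thm:gap}(iii) remains
true by data processing, and so does the bound on $\Renv$. With the choices made in the
proof of theorem \ref{thm:gap}(i),
\[
H(U_1|U_2Y'Z)=H(U_2|U_1Y'Z)=\log q-1,\qquad H(U_1U_2|Y'Z)=2\log q-1.
\]
By (\ref{eq:lamex}), each right side of (\ref{eq:new}) is at least
$1-\lambda\log q\ge1-9\log q/(\sqrt q-1)$. This exceeds $1-\delta$ for large $q$.
\end{IEEEproof}

\begin{remark}
The factor $\lambda$ in theorem \ref{thm:main} cannot be replaced by $c\lambda$ for any
constant $c<1$. On the channels of corollary \ref{cor:gap}(i), this would give the sum
rate $(1-c(1-\gamma)-o(1))\log q$, which exceeds the sum capacity for large $q$.
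\end{remark}

\begin{remark}
The channel in corollary \ref{cor:gap} has to depend on $L$. For a fixed channel, the
regions of theorem \ref{thm:gp} approach the capacity region as the number of letters
grows, as one sees by taking $A_j=M_j$.
\end{remark}

\section{Concluding Remarks}
The coset, group and quasi-group code regions guarantee no positive fraction of the sum
capacity of a MAC-DSTx, even for binary outputs and even after any fixed number of channel
uses are grouped together. On the channels that show this, decoding a polynomial of degree
three comes arbitrarily close to capacity. The polynomial layer requires uniform $T_j$,
and $\lambda<1$ requires a field that is large relative to the degree. We do not know
whether these requirements can be relaxed, or how large the gain can be for small input
alphabets.

\appendices
\section{An upper bound on the error of the quantizer}\label{app:cover}
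We prove lemma \ref{lem:cover}. Write $\eta=\eta(T;S)$. Let $\bar T^n$ be uniform on
$\mathcal C$, and let $\bar S^n$ be the output of the memoryless channel $p_{S|T}$ with
input $\bar T^n$. For disjoint $J,J'\subseteq[n]$ put
\[
\Delta(J,J')=D\big(P_{\bar T_J\bar S_{J'}}\,\big\|\,p_T^{J}\times p_S^{J'}\big).
\]
Let $i\notin J\cup J'$. Given $(\bar T_J,\bar S_{J'})$, the symbol $\bar S_i$ is still
produced from $\bar T_i$ by $p_{S|T}$. The chain rule, with (\ref{eq:eta}) applied to the
conditional law of $\bar T_i$, gives
\[
\Delta(J,J'\cup\{i\})-\Delta(J,J')\le\eta\big[\Delta(J\cup\{i\},J')-\Delta(J,J')\big].
\]
Equivalently, $\Delta(J,J'\cup\{i\})\le(1-\eta)\Delta(J,J')+\eta\Delta(J\cup\{i\},J')$.

Apply this in turn to each $i\notin I$. If $J$ contains each such $i$ independently with
probability $\eta$, we obtain
\[
\Delta(I,[n]\setminus I)\le\E\,\Delta(I\cup J,\emptyset)
\le n\log|\mathcal T|\cdot P(\ell+|J|>\rho n).
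\]
The last step holds because $\Delta(I\cup J,\emptyset)$ vanishes when $|I\cup J|\le\rho n$
and never exceeds $n\log|\mathcal T|$. Since $\rho>\eta$, Hoeffding's inequality shows that
the right side tends to $0$. It depends neither on $I$ nor on $\mathcal C$.

Let $P^*$ be the law of $(T_I,S^n)$ for i.i.d.\ pairs $(T_i,S_i)$. Under both $P^*$ and
the law of $(\bar T_I,\bar S^n)$, the states in $I$ are produced from the symbols in $I$
by $p_{S|T}$, conditionally independently of the other states. By Pinsker's inequality,
these two laws are within a distance $\delta_n/2\to0$. In particular
$\|P_{\bar S^n}-p_S^n\|\le\delta_n/2$.

Use $P_{\bar T^n|\bar S^n}$ as the randomized map, with a fixed codeword where it is
undefined. Replacing its input $\bar S^n$ by $S^n\sim p_S^n$ changes the joint law by at
most $\delta_n/2$. The resulting pair $(T_I,S^n)$ is thus within $\delta_n$ of $P^*$. The
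two laws have the same marginal for $S^n$, so this is the assertion.\hfill\IEEEQED

\section{The conditional entropy of a random syndrome}\label{app:hash}
We prove lemma \ref{lem:hash}. Let $\phi$ be uniform among the homomorphisms from $G^\ell$
to $\bigoplus_c\Z_c^{\lfloor b_c\ell\rfloor}$. Put
$B_K=\bigoplus_c(K^{(c)})^{\lfloor b_c\ell\rfloor}$. Then $\phi(K^\ell)\subseteq B_K$ and
$\ell\Lambda(K)-O(1)\le\log|B_K|\le\ell\Lambda(K)$.

If the entries of $x\in G^\ell$ generate $K$, then $\phi(x)$ is uniform on $B_K$. Indeed,
its components are independent, and each has the form $\sum_i\chi_i(x_i)$ with independent
uniform $\chi_i\in\operatorname{Hom}(G,\Z_c)$. The map
$(\chi_i)_i\mapsto\sum_i\chi_i(x_i)$ is a homomorphism with image $K^{(c)}$.

Fix $j$, and abbreviate $O_i=(U_{ji},S_{ji},T_{ji})$. Let
\[
\imath_K=-\sum_i\log p_i(V_{ji}+K\,|\,O_i),\qquad
e_j=\min_{K\preceq G}\big\{\E\,\imath_K+\log|B_K|\big\},
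\]
where $p_i$ is the conditional pmf of the coset at position $i$. Then
$e_j=\ell\Gamma_j+o(\ell)$. Given the cosets $V_{ji}+K$, the syndrome takes at most
$|B_K|$ values. Hence $H(\phi(V_j^\ell)|O^\ell)\le e_j$ for every $\phi$.

For a lower bound, let $\hat V^\ell$ be a conditionally independent copy of $V_j^\ell$
given $O^\ell$. Classify $\hat V^\ell-V_j^\ell$ by the subgroup that its entries generate.
Averaging over $\phi$ and $\hat V^\ell$, we find
\[
P\big(\phi(\hat V^\ell)=\phi(V_j^\ell)\,\big|\,V_j^\ell,O^\ell\big)
\le\sum_{K\preceq G}\frac{2^{-\imath_K}}{|B_K|}.
\]
Jensen's inequality, applied to the average over $\phi$, now gives
\[
\E_\phi H(\phi(V_j^\ell)|O^\ell)\ge-\E\log\sum_K\frac{2^{-\imath_K}}{|B_K|}
\ge\E\min_K\big\{\imath_K+\log|B_K|\big\}-O(1)\ge e_j-O(\sqrt\ell).
\]
Here we used that the number of subgroups is fixed, and that each $\imath_K$ is a sum of
$\ell$ independent bounded terms.

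The quantity $\sum_j[e_j-H(\phi(V_j^\ell)|O^\ell)]$ has nonnegative terms and mean
$O(\sqrt\ell)$ over $\phi$. Some $\phi$ therefore makes both terms
$O(\sqrt\ell)$.\hfill\IEEEQED

\section{An upper bound on $\ell\log q-H(Y^\ell)$}\label{app:ext}
We prove lemma \ref{lem:ext}. Call a list of $n_j$ $\ell$-inputs of user $j$ \emph{free}
if its $\ell n_j$ vectors $\psi_j(c)$ are linearly independent. Fix $\ell\le L$, a set
$\mathcal E\subseteq\F_q^\ell$, and free lists of lengths $n_1\le N_1$ and $n_2\le N_2$.

Each of the $n_1n_2$ pairs of list entries produces an output in $\F_q^\ell$. Tensor
products of two linearly independent families are linearly independent. For uniform $F$,
these outputs are therefore independent and uniform. By Hoeffding's inequality, the bound
\begin{equation}\label{eq:count}
\#\{\text{pairs with output in }\mathcal E\}\le n_1n_2|\mathcal E|q^{-\ell}+d^{-1/4}N_1N_2
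\end{equation}
fails with probability at most $e^{-2d^{-1/2}N_1N_2}=e^{-2d^{23/2}}$. The number of
choices of $\ell$, $\mathcal E$ and the lists is at most
\[
L\,2^{q^L}\prod_j\big(1+q^{L(d_j+1)}\big)^{N_j}=e^{O(d^{11})}.
\]
So, with probability tending to $1$, (\ref{eq:count}) holds for all choices at once. Fix
such an $F$.

Draw $N_j$ independent copies of $\Xi_j$, independently for the two users. Examine the
copies in order, and discard a copy if it is dependent modulo the span of the vectors of
the copies already kept. That span has dimension at most $\ell N_j$. Each copy is thus
discarded with probability at most $\pi_j(\Xi_j)$, and the kept copies form free lists.

The expected number of pairs with output in $\mathcal E$, among all $N_1N_2$ pairs, is
$N_1N_2P(Y^\ell\in\mathcal E)$. Apply (\ref{eq:count}) to the kept copies, and count every
pair that involves a discarded copy. Since $\mathcal E$ is arbitrary, we obtain
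\[
\|P_{Y^\ell}-\mathrm{unif}\|\le d^{-1/4}+\pi_1(\Xi_1)+\pi_2(\Xi_2).
\]

Finally, put $k=q^\ell$. The function $x\log(kx)$ is nonpositive on $[0,1/k]$. By
convexity it is at most $\frac{k\log k}{k-1}(x-1/k)$ on $[1/k,1]$. Summing over the
probabilities of $Y^\ell$ gives
\[
\log k-H(Y^\ell)\le\frac{k\log k}{k-1}\|P_{Y^\ell}-\mathrm{unif}\|.
\]
Since $k/(k-1)\le q/(q-1)$, the lemma follows.\hfill\IEEEQED

\section{An upper bound on $\pi_j(\Xi_j|A)$}\label{app:spread}
We prove lemma \ref{lem:spread}. Say that $s_j^\ell$ \emph{admits} a subspace $\mathcal H$
if some $\ell$-input that agrees with its stuck cells is dependent modulo $\mathcal H$. We
first show that, for some $c_0>0$ and all large $d$,
\begin{equation}\label{eq:admit}
P(S_j^\ell\text{ admits }\mathcal H)\le2^{-c_0d^4}\quad
\text{for every fixed }\mathcal H\text{ with }\dim\mathcal H\le LN_j .
\end{equation}
Dependence means that, for some $i\le\ell$,
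\begin{equation}\label{eq:dep}
\psi_j(C_i)\in\mathcal H+\operatorname{span}\{\psi_j(C_{i'}):i'<i\}.
\end{equation}
We restrict (\ref{eq:dep}) to the cells that are stuck in all $\ell$ uses. Given the
locations of the stuck cells, the words on these cells are determined by the state and
are independent and uniform. The restricted right side is a subspace $\mathcal H'$ of
dimension at most $L(N_j+1)$. It is determined by the locations and by the stuck values
before time $i$.

\emph{User 1.} By the Chernoff bound, at least $\epsilon_1^Ld^6/2$ cells are stuck in all
uses, except with probability at most $e^{-\epsilon_1^Ld^6/8}$. In that case the
restricted word at time $i$ lies in $\mathcal H'$ with probability at most
$q^{L(d^5+1)-\epsilon_1^Ld^6/2}$. A union bound over $i$ gives (\ref{eq:admit}).

\emph{User 2.} Put $k=\epsilon_2^Ld^4/2$. Except with probability at most $2e^{-k/4}$,
each half of the memory has at least $k$ cells that are stuck in all uses. The restriction
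of $\psi_2(C_i)$ to the corresponding rows and columns is $x\otimes y$, where $x$ and $y$
are independent uniform vectors of length at least $k$. For large $d$,
\[
\dim\mathcal H'\le L(d^7+1)<k^2/4 .
\]
For each $x$, the set $\mathcal N_x=\{y:x\otimes y\in\mathcal H'\}$ is a subspace. Call
$x$ heavy if $\dim\mathcal N_x\ge k/2$. For linearly independent $x$, the spaces
$x\otimes\mathcal N_x$ form a direct sum inside $\mathcal H'$. The heavy vectors therefore
span a space of dimension less than $k/2$, and $x$ is heavy with probability at most
$q^{-k/2}$. If $x$ is not heavy, then $y\in\mathcal N_x$ with probability at most
$q^{-k/2}$. Hence
\[
P(S_2^\ell\text{ admits }\mathcal H)\le2e^{-k/4}+2Lq^{-k/2},
\]
which gives (\ref{eq:admit}).

Now let $\mathcal H(a)$ be a maximizing subspace for the law of $\Xi_j$ given $A=a$.
Consider the event that $S_j^\ell$ admits $\mathcal H(A)$. Under the joint law of
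$(A,S_j^\ell)$, its probability is at least $\pi_j(\Xi_j|A)$. Under the product of the
marginals, its probability is at most $2^{-c_0d^4}$ by (\ref{eq:admit}). Data processing
for the indicator of this event gives
\[
I(A;S_j^\ell)\ge c_0d^4\,\pi_j(\Xi_j|A)-1,
\]
which is the assertion.\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{GP} S.~I. Gelfand and M.~S. Pinsker, ``Coding for channel with random
parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, 1980.
\bibitem{Jafar} S.~A. Jafar, ``Capacity with causal and noncausal side information: A
unified view,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{PZE} T.~Philosof, R.~Zamir, and U.~Erez, ``Technical report: Achievable rates for
the MAC with correlated channel-state information,'' arXiv:0812.4803.
\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary
sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
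\bibitem{PZ} T.~Philosof and R.~Zamir, ``On the loss of single-letter characterization:
The dirty multiple access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{PP} A.~Padakandla and S.~S. Pradhan, ``Achievable rate region based on coset
codes for multiple access channel with states,'' arXiv:1301.5655.
\bibitem{AH} R.~Ahlswede and T.~S. Han, ``On source coding with side information via a
multiple-access channel and related problems in multi-user information theory,''
\emph{IEEE Trans. Inf. Theory}, vol.~29, 1983.
\bibitem{HSP} M.~Heidari, F.~Shirani, and S.~S. Pradhan, ``A new achievable rate region
for multiple-access channel with states,'' arXiv:1702.02330.
\bibitem{CQ} A.~Padakandla, ``Communicating over a classical-quantum MAC with state
information distributed at senders,'' arXiv:2203.01308.
\bibitem{BGW} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems for
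non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. STOC}, 1988.
\bibitem{CC} H.~Chen and R.~Cramer, ``Algebraic geometric secret sharing schemes and
secure multi-party computations over small fields,'' in \emph{Proc. CRYPTO}, 2006.
\bibitem{CCX} I.~Cascudo, R.~Cramer, and C.~Xing, ``Torsion limits and Riemann--Roch
systems for function fields and applications,'' arXiv:1207.2936.
\bibitem{Sam} A.~Samorodnitsky, ``On the entropy of a noisy function,'' \emph{IEEE Trans.
Inf. Theory}, vol.~62, 2016.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels
and Bayesian networks,'' arXiv:1508.06025.
\bibitem{PB} M.~Pathegama and A.~Barg, ``Smoothing of binary codes, uniform distributions,
and applications,'' arXiv:2308.11009.
\bibitem{SCP} E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy
compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
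\bibitem{ILL} R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``Pseudo-random generation from
one-way functions,'' in \emph{Proc. STOC}, 1989.
\bibitem{SP} A.~G. Sahebi and S.~S. Pradhan, ``Abelian group codes for channel coding and
source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{KT} A.~V. Kuznetsov and B.~S. Tsybakov, ``Coding in a memory with defective
cells,'' \emph{Probl. Peredachi Inf.}, vol.~10, 1974.
\bibitem{CG} B.~Chor and O.~Goldreich, ``Unbiased bits from sources of weak randomness and
probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol.~17, 1988.
\bibitem{AGMR} O.~Alrabiah, J.~Goodman, J.~Mosheiff, and J.~Ribeiro, ``Low-degree
polynomials are good extractors,'' arXiv:2405.10297.
\bibitem{HLL} M.~Huang, Y.~Liu, and Y.~Liu, ``Sub-optimality of Marton's inner bound for
the two-receiver broadcast channel,'' arXiv:2608.19869.
\bibitem{SS} F.~Salek and G.~Smith, ``A single-letter characterization of the broadcast
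channel capacity region,'' arXiv:2612.20853.
\bibitem{AG} R.~Ahlswede and P.~G\'acs, ``Spreading of sets in product spaces and
hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, 1976.
\bibitem{GS} A.~Garcia and H.~Stichtenoth, ``A tower of Artin--Schreier extensions of
function fields attaining the Drinfeld--Vladut bound,'' \emph{Invent. Math.}, vol.~121,
1995.
\bibitem{Sti} H.~Stichtenoth, \emph{Algebraic Function Fields and Codes}, 2nd~ed.
Springer, 2009.
\end{thebibliography}
\end{document}
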